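# The Optimal Importance Weight of a Probabilistic Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling in a probabilistic program with unbounded loops can have infinite variance. Amortized rejection sampling removes this problem for hand-annotated rejection loops. We determine how far reweighting can go for arbitrary programs, including stateful loops and recursion. Every run has an explicit *skeleton*, with likelihood ratio $w_*$. We prove that every unbiased nonnegative weight obtained by simulating the model and the proposal has conditional mean $w_*$ given the skeleton. Conversely, a single algorithm attains the second moment of $w_*$ within a factor $1+\delta$ on every program. Reweighting can therefore remove an infinite variance exactly when $w_*$ does. The lower bound persists, in the worst case, if densities can be evaluated and traces replayed. A cheaper variant of the algorithm erases only cycles. It needs no annotations, matches every annotation, and in finite-state programs has an error bound independent of the running time.

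## 1 INTRODUCTION

Inference compilation (IC) runs a probabilistic program with learned proposals and weights the run by a product of likelihood ratios, one for each random choice (Le et al., 2017). Naderiparizi et al. (2022) showed that an unbounded loop can give this product infinite variance even when every factor has finite variance. Their remedy, amortized rejection sampling (ARS), drops the factors of rejected iterations and estimates a correction by rerunning the loop. The user must mark each loop, and every iteration must start from the same state.

Many loops do not start afresh. They count their attempts, move a particle, or call themselves recursively. This paper asks what the best computable weight is for such a program. The ideal weight is the ratio of the output densities of the model and the proposal (Rowland et al., 2020), but an inference engine does not know these densities. It can only run the two programs.

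Earlier work gives constructions for particular settings. Casella and Robert (1996) Rao-Blackwellize accept-reject schemes, and Murray et al. (2018) marginalize variables with conjugate structure. Lipkin et al. (2025) derive unbiased weights for an adaptive rejection loop. Lew et al. (2022) place ARS in a general framework for intractable proposals, where the variance depends on a meta-inference strategy supplied by the user. Rowland et al. (2020) approximate conditional weights by regression. In rare-event simulation, Juneja and Shahabuddin (2001) address high-probability cycles by redesigning the proposal. To our knowledge, the limit of unbiased reweighting has not been identified.

We identify it for every program. Keep a step of a run if every later state holds a continuous random value created at or after that step, and integrate out all other steps. Let $w_*$ be the likelihood ratio of what is kept. Theorems 2 and 3 show that no engine can integrate out more, however much computation it uses. Theorem 5 shows that one algorithm integrates out exactly this much. Theorems 7 and 8 give guarantees for a variant with quadratic overhead. Figure 1 previews the answer for three loops.

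| | Memory between attempts | $w_*$ depends on | Finite variance is attainable |
|---|---|---|---|
| (a) | none | the accepted value | always |
| (b) | a counter | the count and the accepted value | iff $(1-p(A))^2<1-q(A)$ |
| (c) | the last rejected value | every attempt | iff $\int_{A^c}p^2/q<1$ |

**Figure 1.** Three loops that draw a continuous $z$ until $z\in A$. The engine must stay correct if the draws depend on the memory. The last column gives its best performance when they are in fact independent, with model $p$ and proposal $q$, and the accepted draw contributes finite variance. ARS covers (a). In (c), nothing improves on the naive weight. See Section 4.1.

## 2 PROBLEM FORMULATION

We describe a program by its states, separating discrete data from continuous random values. A *sublist* of a list is obtained by deleting zero or more entries. All spaces are standard Borel and all maps are measurable.

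**Definition 1 (Program).** A state is a pair $(c,v)$, where $c$ lies in a countable set and $v$ is a finite list of reals. The initial state $s_0$ has the empty list, and some states are final. At a non-final state $s$ the program draws $z$ and moves to $F(s,z)$. The step is *quiet* if the new list is a sublist of the old one. Otherwise it is *fresh*, and the new list must be a sublist of the old one followed by one new entry $u(s,z)$.

Fix a ratio function $r(s,z)\in(0,\infty)$. The model $p(dz|s)$ and the proposal $q(dz|s)$ are sub-probability kernels, whose missing mass is the probability that the run *fails*. The pair $(p,q)$ is *admissible* if:

1. $p(dz|s)=r(s,z)\,q(dz|s)$;
2. for all $s$ and all real $a$, the fresh steps with $u(s,z)=a$ have $q(\cdot|s)$-measure zero;
3. from every state, under either kernel, a run almost surely reaches a final state or fails.

Any almost surely terminating program with discrete and atomless primitives has this form. The list holds the continuous draws on which live variables still depend, with a vector coded as one real. The component $c$ holds the stack, the discrete data, and the expressions that compute real variables from the list. The proposal's memory is part of the state. A proposed draw that the model cannot produce counts as a failure.

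Write $X$ for the final state of a run and $P$ for probability under the model. Observations enter through a likelihood $\ell(X)\ge0$. An observation with likelihood at most one can instead be treated as a chance of failure, also inside a loop. Weights and functions of $X$ are zero on failed runs. The naive weight $w_{\mathrm{IC}}$ is the product of $r$ over all steps.

**Definition 2 (Engine).** An engine is a randomized algorithm that knows the states, $F$ and $r$. In a *call*, it names any non-final state and one of the two kernels, and receives an independent draw or a failure. After almost surely finitely many calls it returns a weight $W\ge0$ and a run from $s_0$ to a final state $X$, assembled from answered calls. It may also return $W=0$ and no run. The engine is *$\varepsilon$-sound* if
$$\big|\mathbb E[W\,1\{X\in B\}]-P(X\in B)\big|\le\varepsilon$$
for every measurable $B$ and every admissible pair. It is *sound* if $\varepsilon=0$. A *reweighting* engine starts by simulating one $q$-run and returns that run.

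The weights of IC and ARS are computed from such calls. Definition 2 places no bound on computation, and it allows an engine to be tuned to one particular pair.

**Definition 3 (Skeleton).** Let $R_*(s)$ be the countable set of states whose list is a sublist of that of $s$. An *erasure rule* assigns to each $s$ a set with $s\in R(s)\subseteq R_*(s)$. The largest rule is $R_*$, and the smallest is the *cycle rule* $R_\circ(s)=\{s\}$.

Take a successful run $x_0,z_0,x_1,\dots,x_n$ and put $a_0=0$. For $i=0,1,\dots$ define
$$s_i=x_{a_i},\qquad b_i=\max\{j:x_j\in R(s_i)\},\qquad t_i=x_{b_i}.$$
If $b_i=n$, stop and set $k=i$. Otherwise *keep* the draw $\zeta_i=z_{b_i}$ and set $a_{i+1}=b_i+1$. The skeleton is
$$\Gamma=(t_0,\zeta_0,t_1,\dots,\zeta_{k-1},t_k).$$

The skeleton determines $s_{i+1}=F(t_i,\zeta_i)$ and $X=t_k$. For $R_\circ$ it is the loop erasure of the run. For $R_*$ it keeps the steps described in the introduction, because a deleted entry almost surely never reappears.

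Put $D_i=R(s_0)\cup\dots\cup R(s_{i-1})$, with $D_0=\emptyset$. For $\nu\in\{p,q\}$, let $g^i_\nu$ be the expected number of visits to $t_i$ by a $\nu$-run from $s_i$ before it is first in $D_i$. This is finite by condition 3. The next lemma extends the classical formula for loop-erased walks (see Lawler, 2018).

**Lemma 1.** *Under $\nu$, the skeleton of a successful run has law*
$$\prod_{i=0}^{k}g^i_\nu\ \prod_{i=0}^{k-1}\nu(d\zeta_i|t_i),$$
*with counting measure on each $t_i\in R(s_i)$ and with $t_k$ final. The likelihood ratio of the skeleton is therefore*
$$w_R(\Gamma)=\prod_{i=0}^{k-1}r(t_i,\zeta_i)\ \prod_{i=0}^{k}\frac{g^i_p}{g^i_q}.\tag{1}$$

*Proof.* A run with skeleton $\Gamma$ consists of paths from $s_i$ to $t_i$ that avoid $D_i$, joined by the kept steps. Conversely, take any such concatenation. Its $i$th path ends in $R(s_i)$, and all later paths avoid $R(s_i)$. By induction the $i$th path ends at time $b_i$, so the skeleton is $\Gamma$ and the decomposition is unique. The possible $i$th paths have total probability $g^i_\nu$, and the Markov property gives the product. ∎

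We write $\Gamma_*,w_*$ and $\Gamma_\circ,w_\circ$ for the two extreme rules. Soundness is a requirement on the final state alone. Our main theorem shows that it forces the same requirement on the whole of $\Gamma_*$.

**Theorem 2.** *For every $\varepsilon$-sound engine, every admissible pair and every measurable set $E$ of skeletons,*
$$P(\Gamma_*\in E)-2\varepsilon\ \le\ \mathbb E[W\,1\{\Gamma_*\in E\}]\ \le\ P(\Gamma_*\in E)+\varepsilon.\tag{2}$$
*In particular, every sound reweighting engine satisfies*
$$\mathbb E[W\mid\Gamma_*]=w_*.$$
*Hence $\mathbb E\,\Phi(W\ell(X))\ge\mathbb E_q\,\Phi(w_*\ell(X))$ for every likelihood $\ell$ and every convex $\Phi\ge0$. An $\varepsilon$-sound reweighting engine satisfies $\mathbb E W^2\ge\mathbb E_q[\min(w_*,t)^2]-4t\varepsilon$ for all $t>0$.*

Appendix A.1 contains the proof. It modifies the kernels so that the fine digits of each new entry record the history of the skeleton. The output then reveals the skeleton, so the engine must weight the skeleton correctly. The engine cannot tell the modified kernels from the original ones.

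Theorem 2 holds at every admissible pair, not only in the worst case. Its engines cannot evaluate individual densities, which many probabilistic programming systems can. We next show that this ability gives no better guarantee once the program contains opaque deterministic code.

**Definition 4 (Tagged copy).** Fix a program and an admissible pair. In a tagged copy, every step also draws an infinite sequence $\beta$ of fair bits, under both kernels. A fresh step attaches a tag $H(s,z,\beta)\in\{0,1\}^{\mathbb N}$ to its new entry, where $s$ is the tagged state and $H$ is a deterministic routine. Tags stay with their entries and do not affect the untagged run. The routine is *neutral* if $H(s,z,\beta)$ is uniform for each fixed $(s,z)$.

A *replay engine* knows $p$, $q$ and $F$ completely. It receives a tagged $q$-run, evaluates $H$ at almost surely finitely many inputs of its choice, and returns $W\ge0$. It is sound if $W$ correctly weights the tagged final state for every $H$.

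Neutral tags are independent noise, so they change neither the ideal output weight nor $w_*$. A replay engine can force any values into the tagged program and evaluate the densities of all its draws.

**Theorem 3.** *For every program, admissible pair and likelihood $\ell$, every sound replay engine satisfies*
$$\sup_{H\text{ neutral}}\mathbb E\big[(W\ell(X))^2\big]\ \ge\ \mathbb E_q\big[(w_*\ell(X))^2\big].$$

The proof is in Appendix A.2. It remains to attain these bounds.

## 3 APPROACH

The unknown factors in (1) reduce to probabilities of events that can be simulated. Let $h^i_\nu$ be the probability that a $\nu$-run from $s_i$ reaches $t_i$ before $D_i$. Let $e^i_\nu$ be the probability that a $\nu$-run from $t_i$ ends or enters $D_i$ before returning to $t_i$. Once $t_i$ is reached, the number of visits is geometric, so
$$g^i_\nu=h^i_\nu/e^i_\nu.\tag{3}$$

Each of these probabilities is the bias of a coin, which we flip by simulating the run that defines it. Almost surely all the biases are positive. Indeed $e^i_\nu>0$ by condition 3, $h^i_q>0$ by Lemma 1, and $h^i_p>0$ because $r>0$. No lower bound on them is known, so we use the following result.

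**Lemma 4** (Huber, 2017). *Flip a coin of bias $\theta>0$ until its $M$th success. Let $T$ be a sum of independent standard exponential variables, one per flip. Then $\theta T$ has the $\mathrm{Gamma}(M,1)$ distribution.*

For two coins with independent sums $T_1,T_2$, define
$$\mathrm{Ratio}(\theta_1,\theta_2)=\frac{(M-1)T_2}{M\,T_1}.$$

**Algorithm 1.** The inputs are an erasure rule $R$ and $\delta\in(0,1]$.

1. Simulate a $q$-run. If it fails, return $W=0$.
2. Compute its skeleton and set $M=2+\lceil 8(k+1)/\delta\rceil$.
3. Set $W=\prod_{i<k}r(t_i,\zeta_i)$.
4. For $i=0,\dots,k$, multiply $W$ by $\mathrm{Ratio}(e^i_q,e^i_p)$. If $t_i\ne s_i$, also multiply it by $\mathrm{Ratio}(h^i_p,h^i_q)$. Use independent simulations throughout.
5. Return the run and $W$.

**Theorem 5.** *For every admissible pair, Algorithm 1 terminates almost surely and*
$$\mathbb E[W\mid\text{run}]=w_R,\qquad \mathbb E[W^2\mid\text{run}]\le(1+\delta)\,w_R^2.$$
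*It is therefore sound. Given the run, its expected number of auxiliary runs is at most $M\sum_i(2+1/h^i_p+1/h^i_q)$. With the cycle rule it uses at most $2M(k+1)=O((k+1)^2/\delta)$ auxiliary runs.*

*Proof.* All biases are positive and all flips terminate, so the algorithm terminates. By Lemma 4,
$$\mathrm{Ratio}(\theta_1,\theta_2)=\frac{\theta_1}{\theta_2}\,Y,\qquad Y=\frac{(M-1)G_2}{M\,G_1},$$
where $G_1,G_2$ are independent $\mathrm{Gamma}(M,1)$ variables. The gamma moments give
$$\mathbb EY=1,\qquad \mathbb EY^2=\frac{M^2-1}{M(M-2)}\le1+\frac2{M-2}.$$
If $t_i=s_i$, then $h^i_p=h^i_q=1$. So by (1) and (3), given the run, $W/w_R$ is a product of at most $2(k+1)$ independent copies of $Y$. Its mean is one and its second moment is at most
$$\exp\!\Big(\frac{4(k+1)}{M-2}\Big)\le e^{\delta/2}\le1+\delta.$$
Soundness follows from Lemma 1, since $X$ is a function of $\Gamma$.

An $h$-coin is flipped $M/h^i_\nu$ times on average. The flips of an $e$-coin up to and including a success form a single run from $t_i$, stopped at $D_i$. Each $e$-coin therefore costs $M$ runs. With the cycle rule $t_i=s_i$, and no $h$-coins are used. ∎

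Theorems 2 and 5 together answer our question.

**Corollary 6.** *For every admissible pair and every likelihood,*
$$\inf_{\text{sound reweighting engines}}\mathbb E\big[(W\ell(X))^2\big]=\mathbb E_q\big[(w_*\ell(X))^2\big].$$
*In particular, some sound reweighting engine has finite variance if and only if $w_*\ell(X)$ does. Algorithm 1 with $R_*$ is within a factor $1+\delta$ of the infimum for all pairs and likelihoods at once.*

A tagged copy is itself a program, so Algorithm 1 also matches Theorem 3.

The rule $R_*$ is expensive when some $h^i_\nu$ is small. The cycle rule avoids these factors, and it still recovers everything that annotation offers. Call a stretch $x_a,\dots,x_b$ of a run a *rejected iteration* if $x_a=x_b$ and every sequence of steps from $s_0$ to a state of the stretch passes through $x_a$. This describes the loops of ARS, whose body is entered only through its head and retains the state it must restore.

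**Theorem 7.** *Let a collapsed trace be obtained from the run by any measurable procedure that successively deletes rejected iterations, and let $w_{\mathrm C}$ be its likelihood ratio. Then $w_\circ=\mathbb E_q[w_{\mathrm C}\mid\Gamma_\circ]$. Consequently Algorithm 1 with the cycle rule satisfies*
$$\mathbb E[(W\ell(X))^2]\le(1+\delta)\,\mathbb E_q[(w_{\mathrm C}\ell(X))^2].$$

*Proof.* No step of a rejected iteration is kept. Otherwise $a\le b_i<b$ for some $i$. The first $i$ kept steps lead from $s_0$ to $s_i=x_{b_i}$, so $s_j=x_a$ for some $j\le i$. But $b_j$ is the last visit to $s_j$, so $b\le b_j\le b_i$, a contradiction.

The stretch therefore lies inside one of the paths in the proof of Lemma 1, and deleting it leaves $\Gamma_\circ$ unchanged. Thus $\Gamma_\circ$ is a function of the collapsed trace, which gives the identity. The bound follows from Jensen's inequality and Theorem 5. ∎

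**Training proposals.** The attainable variance depends on the proposal only through the law of its skeleton. The skeleton in turn depends on what the proposal remembers. If a recurrent network retains every continuous draw, then every fresh step is kept. Resetting the network after a rejection, as ARS does, is what allows those steps to be erased.

## 4 EXAMPLES

We apply the results analytically to three families of programs.

### 4.1 Loops with Memory

Consider Figure 1, with $0<q(A)<1$ and with only the accepted value in the final state. Put
$$J=\int_A r^2\ell^2\,dq,\qquad \sigma=\int_{A^c}r^2\,dq,$$
and assume $0<J<\infty$.

In (a), one step is kept and $g^0_\nu=1/\nu(A)$, so $w_*$ is the collapsed weight of ARS. In (b), one step is kept, $t_0$ records the number $n$ of rejections, and $g^0_\nu=(1-\nu(A))^n$. In (c), every step is kept. By Lemma 1 the optimal second moments are, respectively,
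$$\frac{q(A)}{p(A)^2}\,J,\qquad J\sum_{n\ge0}\Big(\frac{(1-p(A))^2}{1-q(A)}\Big)^n,\qquad J\sum_{n\ge0}\sigma^n.$$

The condition $\sigma\ge1$ is the one under which Naderiparizi et al. (2022, Theorem 1) show that the naive weight has infinite variance. In (c), it gives every sound reweighting engine infinite variance. In (b), the same happens whenever the proposal accepts too often. Yet the ideal output weight is identical in all three programs.

### 4.2 Finite-State Loops

Suppose runs can visit only $n$ non-final states, connected in any way. The draws and the output may be continuous. Assume $\ell>0$, and assume that the model's expected likelihood $V(s)$ from each such state is finite and positive. Put $V=\ell$ on final states. The zero-variance proposal is
$$q^*(dz|s)=p(dz|s)\,V(F(s,z))/V(s).$$

**Theorem 8.** *If $q$ is a probability kernel with $\kappa^{-1}q^*\le q\le\kappa q^*$, then almost surely*
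$$\kappa^{-2n}\le w_\circ\ell(X)/V(s_0)\le\kappa^{2n}.$$

*Proof.* By telescoping, the law of a $q^*$-run has density $\ell(X)/V(s_0)$ with respect to the model. So $w_\circ\ell(X)/V(s_0)$ is the ratio of the skeleton laws under $q^*$ and $q$.

For $\nu\in\{q^*,q\}$, let $\Pi_\nu$ be the transition matrix on the non-final states. Let $\Delta_\nu(D)$ be the determinant of $I-\Pi_\nu$ with the rows and columns in $D$ removed. Cramer's rule gives $g^i_\nu=\Delta_\nu(D_{i+1})/\Delta_\nu(D_i)$ for $i<k$, and $g^k_\nu=1$. The skeleton law is therefore
$$\frac{\Delta_\nu(D_k)}{\Delta_\nu(\emptyset)}\prod_{i<k}\nu(d\zeta_i|t_i).$$

Merge the final states into one vertex. By the matrix-tree theorem (Chaiken, 1982), $\Delta_\nu(D)$ is a sum over all cycle-free choices of one outgoing edge for each non-final state outside $D$. Each term is the product of the $n-|D|$ chosen transition probabilities. Replacing $q$ by $q^*$ thus changes the displayed law by a factor of at most $\kappa^{(n-k)+n+k}$ in either direction. ∎

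Per-step accuracy $\kappa=1+O(1/n)$ therefore gives Algorithm 1 bounded relative variance, however long the loops run and however small the evidence is. The bound is analogous to the entrywise perturbation bound of O'Cinneide (1993) for stationary distributions.

The naive weight has no such guarantee, even for $n=1$ and $\ell=1$. Let the model accept with probability $\alpha$ and reject in two equally likely ways, so that $q^*=p$. Let $q$ multiply the two rejection probabilities by $1\pm\theta$. Then $\sigma=(1-\alpha)/(1-\theta^2)$, and the naive variance is infinite whenever $\alpha\le\theta^2$.

### 4.3 Loops with a Continuous State

Let the state be a point of a compact set $\mathcal X\subset\mathbb R^d$. It moves with continuous, strictly positive probability densities $p(x,y)$ or $q(x,y)$ until it enters a final set of positive volume. The first step uses the densities at a fixed point. Every step is kept, so $w_*=w_{\mathrm{IC}}$ and reweighting cannot help.

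A programmer who knows this structure can rewrite the loop so that it sometimes passes through a discrete state. We use the splitting idea of Nummelin (1978).

**Proposition 9.** *The loop can be rewritten, without changing the law of its sequence of points under either kernel, so that $\mathbb E_qw_*^2<\infty$ and Algorithm 1 with $R_*$ has finite expected cost.*

*Proof.* Let $C=\sup_x\int p(x,y)^2/q(x,y)\,dy$, so that $1\le C<\infty$. Choose $\eta>0$ with $36\eta^2C\le1/2$. By uniform continuity and positivity, there is a finite partition of $\mathcal X$ with representatives $x_j$ such that, for $x$ in cell $j$, the ratios $p(x,y)/p(x_j,y)$ and $q(x,y)/q(x_j,y)$ lie in $[1-\eta,1+\eta]$.

From $x$ in cell $j$, move to a new state $j$ with the empty list, with probability $1-2\eta$ under $p$ and $1/2$ under $q$. From there draw the next point using the density at $x_j$. Otherwise move directly, using the residual densities. These satisfy
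$$0<p(x,y)-(1-2\eta)p(x_j,y)\le3\eta\,p(x_j,y),$$
$$q(x,y)-\tfrac12q(x_j,y)\ge\tfrac14q(x_j,y).$$
The law of the points is unchanged. From any point, the integral of $r^2$ under $q$ over the direct steps is at most $36\eta^2C\le1/2$.

The skeleton starts at the last state $t_0$ with an empty list, takes one step, and then takes only direct steps. Also $g^i_\nu=1$ for $i\ge1$. Lemma 1 gives
$$\mathbb E_qw_*^2\le\sum_{t_0}\frac{(g^0_p)^2}{g^0_q}\;C\sum_{m\ge0}2^{-m}<\infty,$$
where the first sum is over finitely many reachable states. Run lengths have uniformly geometric tails, and the $h^i_\nu$ take finitely many positive values. The expected cost is therefore finite by Theorem 5. ∎

## 5 IMPLEMENTATION

Like ARS, Algorithm 1 must be able to fork the program at a saved state and continue under either kernel. In place of loop annotations it needs a way to compare states.

For the cycle rule, an equality test suffices once dead variables have been cleared. The skeleton can be built during the run by keeping a stack of states and cutting it back whenever a state on it recurs. For $R_*$, each continuous draw receives a serial number, and each value records the serial numbers on which it depends. Membership in $R_*(s)$ is then a subset test.

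Liveness analysis need not be exact. Retaining a dead variable defines another program with the same intended output, for which Algorithm 1 is still sound, though its variance may be larger. We have not implemented the algorithm and report no experiments.

## 6 DISCUSSION

We have determined the optimal importance weight of an arbitrary probabilistic program. A stretch of computation can be integrated out exactly when it leaves no new continuous value behind. Rejected iterations have this property. So do recursive subroutines that return a discrete value and discard their draws. A loop that passes a continuous value from each iteration to the next, and then to the output, does not.

The results have three limits. First, the variance bounds concern engines that reweight a proposed run. Sampling from the prior or splitting particles changes the law of the returned skeleton and can reduce the variance, although (2) still constrains such engines. Second, the rule $R_*$ optimizes variance and not running time. It can be very expensive, and even the cycle rule must simulate the model. Third, both lower bounds use $W\ge0$. We do not know whether signed weights can do better.

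## A PROOFS

Both proofs hide the skeleton in the output. They draw on three earlier ideas: random perturbations at a fine scale (Robins and Ritov, 1997), coding information in the digits of a real number (Ackerman et al., 2019), and changing measure on the finite transcript of a nonnegative estimator (Jacob and Thiery, 2015). Throughout, skeletons use the rule $R_*$.

### A.1 Proof of Theorem 2

**Step 1: each kept step creates the last entry of the next skeleton state.** The state $t_0$ has the empty list. Let $i\ge1$. Both $s_i$ and $t_i$ occur after time $b_{i-1}$, so neither is in $R_*(s_{i-1})$. A quiet step from $t_{i-1}$ would stay in that set, so the step $(t_{i-1},\zeta_{i-1})$ is fresh. The list of $s_i$ is thus a sublist of that of $s_{i-1}$, followed by $u(t_{i-1},\zeta_{i-1})$. The list of $t_i$ is a sublist of that of $s_i$ but not of that of $s_{i-1}$. Hence
$$\text{the last entry of }t_i\text{ is }u(t_{i-1},\zeta_{i-1}).\tag{4}$$

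**Step 2: test sets.** Fix an integer $k_0$ and a finite measurable partition of the pairs $(s,z)$ into cells. A *color* is a word of at most $k_0$ cells, or an overflow symbol $\bot$. Let $K$ be the number of colors. Appending a cell to $\bot$, or to a word of length $k_0$, gives $\bot$. Define $\mathrm{word}(\Gamma)$ by appending the cells of the kept steps, in order, to the empty word. A *test set* has the form
$$E=\{\Gamma:(\mathrm{word}(\Gamma),t_k)\in B\}$$
with $B$ measurable.

As $k_0$ and the partition vary, the test sets form an algebra that generates the $\sigma$-field of skeletons. Write $\mu(E)=\mathbb E[W1_E(\Gamma)]$ and $P(E)=P(\Gamma\in E)$. Both measures are finite, so every measurable set can be approximated by test sets in $(\mu+P)$-measure. It therefore suffices to prove the upper bound in (2) for a test set $E$, which we now fix.

**Step 3: a modified pair.** Let $\chi$ be a measurable coloring of the real line. Let $\mathrm{col}(s)$ be the color of the last entry of $s$, or the empty word if the list is empty. Let $\mathrm{next}(s,z)$ be $\mathrm{col}(s)$ with the cell of $(s,z)$ appended. Define
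$$\varphi(s,z)=\begin{cases}1&\text{for a quiet step,}\\ K\,1\{\chi(u(s,z))=\mathrm{next}(s,z)\}&\text{for a fresh step.}\end{cases}$$

Fix $\eta\in(0,1)$. Call $s$ *good* if, for both $\nu=p$ and $\nu=q$,
$$(1-\eta)\int\varphi(s,z)\,\nu(dz|s)\le(1-\eta/2)\int\nu(dz|s).$$
Set
$$\lambda(s,z)=(1-\eta)\,\varphi(s,z)\,1\{s\text{ good}\},\qquad \nu'(dz|s)=\lambda(s,z)\,\nu(dz|s).$$
The pair $(p',q')$ is admissible: it has the same ratio $r$, it creates no atoms, and every step fails with probability at least $\eta/2$. Primes will denote probabilities and expectations under this pair.

**Step 4: comparing transcripts.** A transcript consists of the engine's own randomness, its calls and their answers. Let $N$ be the number of calls, and let $L_\chi$ be the product of $\lambda$ over the calls that did not fail. A call is at least as likely to fail under $\nu'$ as under $\nu$. Multiplying along the transcript gives, for every nonnegative function $\Psi$ of a completed transcript,
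$$\mathbb E'[\Psi]\ge\mathbb E[L_\chi\Psi].\tag{5}$$

Put $f_\chi(x)=1\{(\mathrm{col}(x),x)\in B\}$. If $L_\chi>0$, every fresh step in the transcript has $\chi(u)=\mathrm{next}(s,z)$. By (4) and induction, $\mathrm{col}(X)=\mathrm{word}(\Gamma)$, so $f_\chi(X)=1_E(\Gamma)$. By (5) and $\varepsilon$-soundness,
$$\mathbb E[L_\chi W1_E]\le\mathbb E'[Wf_\chi(X)]\le P'(f_\chi(X)=1)+\varepsilon.$$
Applying (5) to a single run of the model gives
$$\mathbb E_p[L_\chi(1-1_E)]\le1-P'(f_\chi(X)=1),$$
where $1_E=f_\chi=0$ on failure. Adding the two inequalities yields, for every $\chi$,
$$\mathbb E[L_\chi W1_E]+\mathbb E_p[L_\chi(1-1_E)]\le1+\varepsilon.\tag{6}$$

**Step 5: a random coloring.** Give the dyadic intervals of length $2^{-m}$ independent uniform colors. We claim that, for almost every transcript generated with the original pair,
$$\lim_{m\to\infty}\mathbb E_\chi L_\chi=(1-\eta)^N.\tag{7}$$

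By condition 2, almost surely each new entry differs from all earlier new entries, and from all entries of the states named up to and including its own call. Fix such a transcript. For large $m$, the distinct entries in it lie in distinct intervals. The color of the last new entry is then uniform and independent of every other color used in $\prod\varphi$. Averaging over it replaces its factor by one. Repeating this backwards gives $\mathbb E_\chi\prod\varphi=1$.

Since $\prod\varphi\le K^N$, claim (7) follows once we show that each fixed state $s$ is good with probability tending to one. For $\nu\in\{p,q\}$ put
$$I_m=\int(\varphi(s,z)-1)\,\nu(dz|s).$$
Expand $\mathbb E_\chi I_m^2$ as a double integral over fresh steps $z,z'$. The integrand is bounded by $K^2$. It vanishes unless $u(s,z)$ shares its interval with $u(s,z')$ or with the last entry of $s$. By condition 2, the measure of these pairs tends to zero. So $I_m\to0$ in probability. The inequality defining a good state holds whenever $I_m\le(\eta/2)\int\nu(dz|s)$, and it is trivial if $\nu(\cdot|s)=0$. This proves (7).

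**Step 6: conclusion.** Average (6) over $\chi$ and let $m\to\infty$, using (7) and Fatou's lemma. Then let $\eta\downarrow0$, using monotone convergence and $N<\infty$. We obtain $\mu(E)+1-P(E)\le1+\varepsilon$, which is the upper bound in (2).

The total masses of $\mu$ and $P$ on skeletons differ by at most $\varepsilon$. Applying the upper bound to the complement of $E$ therefore gives the lower bound.

For a reweighting engine, $\Gamma$ has its $q$-law. Put $\bar W=\mathbb E[W\mid\Gamma]$. If $\varepsilon=0$, then (2) and Lemma 1 give $\bar W=w_*$, and Jensen's inequality gives the bound for convex $\Phi$. For general $\varepsilon$, taking $E=\{w_*>\bar W\}$ in (2) gives $\mathbb E(w_*-\bar W)_+\le2\varepsilon$. Finally,
$$\bar W^2\ge\min(w_*,t)^2-2t\,(w_*-\bar W)_+$$
pointwise, and $\mathbb EW^2\ge\mathbb E\bar W^2$. ∎

### A.2 Proof of Theorem 3

**Step 1: a random neutral routine.** Fix a Borel injection that codes the pairs $(s,z)$ as bit sequences. For an input $\omega=(s,z,\beta)$, let $[\omega]_j$ consist of the first $j$ bits of this code together with $\beta_1,\dots,\beta_{j-1}$. Distinct inputs have distinct $[\omega]_j$ for all large $j$. Take independent fair bits $\xi_j(y)$, one for each $j$ and each possible value $y$ of $[\omega]_j$, and define
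$$H(\omega)_j=\beta_j\oplus\xi_j([\omega]_j).$$
For fixed $\xi$ and $(s,z)$, the $j$th output bit is fair given $\beta_1,\dots,\beta_{j-1}$. Every realization of $H$ is therefore neutral.

Below, $\mathbb E$ includes the average over $\xi$, and $\Gamma$ is the skeleton of the untagged run. Its law does not depend on the routine. We will show that
$$\mathbb E[W1_E(\Gamma)]\le P(E)\tag{8}$$
for every test set $E$ of Appendix A.1. As before, this extends to all measurable sets. Soundness makes the total masses equal, so equality holds and $\mathbb E[W\mid\Gamma]=w_*$. Jensen's inequality then gives the stated bound on average over $H$, and hence for the supremum.

**Step 2: a routine that records the skeleton.** Code the colors as strings of $d$ bits, reading unused strings as $\bot$. Fix $m$. Call the first $m$ bits of a tag its *head* and the next $d$ bits its *block*. Let $\chi:\{0,1\}^m\to\{0,1\}^d$ be an independent uniformly random function. If the last entry of $s$ has tag $\tau$, put
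$$\mathrm{col}(s)=\mathrm{block}(\tau)\oplus\chi(\mathrm{head}(\tau)).$$
An empty list has the empty word as its color. Define $\mathrm{next}(s,z)$ as before, using the cell of the untagged step. Let $H'(\omega)$ be $H(\omega)$ with its block replaced by
$$\mathrm{next}(s,z)\oplus\chi(\mathrm{head}(H(\omega))).$$

Under $H'$, equation (4) gives $\mathrm{col}(X)=\mathrm{word}(\Gamma)$ almost surely on successful runs of either kernel. So $1_E(\Gamma)$ is a function of the tagged final state. Soundness for each realization of $H'$ gives
$$\mathbb E'[W1_E(\Gamma)]=P(E).\tag{9}$$

**Step 3: coupling the two routines.** List all evaluations of the routine in order, starting with those made by the $q$-run. Call an evaluation at a new input $\omega$ *separated* if both of the following hold:

- $[\omega]_m$ differs from its value at every earlier input;
- the head of the answer differs from the heads of all earlier answers, and from the heads of all tags in this and earlier inputs.

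Let $U_m$ be the event that every evaluation at a new input is separated.

Run the experiments with $H$ and $H'$ using the same draws, the same engine randomness, and the same $\xi_j$ for positions outside the block. Whether an evaluation is separated is known before its block is revealed. At a separated evaluation, the block is uniform given the past and the shared variables, in both experiments. For $H$, this is because the bits $\xi_j([\omega]_j)$ with $m<j\le m+d$ have not yet been used. For $H'$, it is because $\chi$ has not yet been evaluated at this head, even in computing $\mathrm{next}(s,z)$. Repeated inputs receive repeated answers.

We can thus couple the experiments so that their transcripts agree on $U_m$. By (9) and $W\ge0$,
$$\mathbb E[W1_E1_{U_m}]=\mathbb E'[W1_E1_{U_m}]\le P(E).$$

The experiment with $H$ does not depend on $m$, and it makes finitely many evaluations. At a new input, all but finitely many bits of the answer are fair and independent given the past. The answer therefore almost surely differs from every tag seen or named so far. Hence, almost surely, $U_m$ holds for all large $m$. Fatou's lemma gives (8). ∎
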